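# Slow gain annealing takes simCIM below energy −0.74 on the Sherrington–Kirkpatrick model in size-independent time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog Ising machines are observed to find very low energies of the Sherrington–Kirkpatrick (SK) model when their gain is raised slowly. We prove such a guarantee for the unmodified simCIM iteration with Gaussian couplings and sufficiently weak, nonzero noise. A sufficiently slow monotone gain ramp brings the decoded energy per spin to $-0.7405$ or lower, with probability tending to one as the size grows. This is over 97% of the ground-state value $-0.7632$. The number of matrix–vector multiplications is independent of the size, and the Parisi solution is not used. The proof equates the energy gained with the work done by the ramp, and bounds this work below by showing that every metastable state carries a minimum power. The same bound therefore holds for every adiabatic path through metastable states. We do not prove that the ground-state energy itself is reached.

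## I. Introduction

An Ising machine evolves analog amplitudes $x\in\mathbb R^N$ and reads out their signs. Its performance is measured by the decoded energy
$$
E_{\rm dec}(x)=-\frac1{2N}\sum_{ij}J_{ij}\operatorname{sgn}x_i\operatorname{sgn}x_j .
$$
The standard benchmark is the SK model, in which $J$ is symmetric with zero diagonal and independent $\mathcal N(0,1/N)$ entries above the diagonal. Its ground-state energy is numerically $-0.7632$.

Zhou *et al.* [1] used dynamical mean-field theory and simulations to argue that such machines come close to this value in size-independent time. They single out simCIM [2], whose amplitudes are clipped to $[-1,1]$. In their picture, its soft spins survive until the gain reaches zero, so that annealing the gain alone should be enough. The evidence for the energy actually reached is numerical.

The known rigorous results are of two kinds. Incremental message passing [3] and potential Hessian ascent [4] reach the ground-state energy under a full-support hypothesis, which has now been established for the SK model [5]. There is also a fully polynomial scheme [6]. These algorithms are built from the Parisi equation. For generic methods, the guarantees we know of are much weaker. Simulated annealing provably samples down to the glass transition [7], where the energy is $-1/2$. Spectral and semidefinite rounding give $-2/\pi\approx-0.637$ [8].

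In this paper we prove that gain annealing in simCIM reaches $-0.7405$. To our knowledge, this is the first proof that ordinary slow annealing beats spectral rounding on the SK model. The value is also below the $-0.735$ measured for greedy spin flips [9].

Local stability of the final state cannot explain this result. The expected number of stable Ising configurations is about $e^{0.199N}$, and it is dominated by energies near $-0.506$ [10]. In pure spherical models, by contrast, stability alone bounds the energy of Langevin dynamics [11]. Here the path matters, and we use stability at every intermediate gain.

The counting step follows the tradition of [10], applied to the coherent Ising machine in [12]. Its extension to approximate critical points is in the spirit of [13]. The use of small dissipation in place of mixing comes from [14], and Appendix C uses the IMS localization formula for the Witten Laplacian [15].

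Section II states the main result. Section III bounds the power of metastable states, and Section IV converts this bound into energy. The appendices contain the calculations.

## II. Dynamics and decoded energy

Let $\varphi(x)=\max(-1,\min(1,x))$ act coordinatewise. The simCIM iteration is
$$
x^{k+1}=\varphi\Big(x^k+\Delta\,(a_kx^k+Jx^k)+\sqrt{2T\Delta}\,\xi^k\Big),\qquad x^0=0, \tag{1}
$$
where the $\xi^k$ are independent standard Gaussian vectors.

A *schedule* is a nondecreasing Lipschitz function $\alpha:[0,2]\to[-2,0]$ with $\alpha(0)=-2$ and $\alpha=0$ on $[1,2]$. The linear ramp is an example. We set $a_k=\alpha(k/n)$ and $\Delta=S/n$. Thus the gain rises for a time $S$ and is then held at zero for the same time. "With high probability" means with probability tending to one as $N\to\infty$.

**Theorem 1.** *There is $T_0>0$ with the following property. Fix a schedule $\alpha$, a temperature $0<T\le T_0$, a duration $S\ge S_0(\alpha,T)$ and a step count $n\ge n_0(\alpha,T,S)$, none depending on $N$. Then, with high probability over the SK couplings and the noise,*
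$$
\frac1n\sum_{k=n}^{2n-1}E_{\rm dec}(x^k)\le-0.7405 .
$$

In particular, the best configuration seen during $2n$ matrix–vector multiplications meets this bound. We do not estimate $T_0$, $S_0$ or $n_0$.

## III. Soft and hard spins

At gain $a=-\lambda$, the machine descends the energy
$$
U_\lambda(x)=-\tfrac12x^{\mathsf T}Jx+\tfrac\lambda2|x|^2,\qquad x\in[-1,1]^N .
$$
The *soft* spins form the set $F=\{i:|x_i|<1\}$, and the others are *hard*. The *power* of the state is $q(x)=|x|^2/N$.

We call $x$ *$\varepsilon$-stable at $\lambda$* if there is a vector $\nu$, vanishing on $F$ and with $\nu_ix_i\ge0$ for all $i$, such that
$$
|Jx-\lambda x-\nu|\le\varepsilon\sqrt N,\qquad \operatorname{tr}(J_{FF}-\lambda)_+\le\varepsilon N. \tag{2}
$$
Here $\operatorname{tr}(\cdot)_+$ is the sum of the positive eigenvalues. The first condition says that the forces nearly balance. The second says that the soft spins have little unstable curvature. Local minima of $U_\lambda$ satisfy both with $\varepsilon=0$.

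**Theorem 2 (minimum power).** *Let $Q:[0,1]\to[0,1]$ be the decreasing piecewise linear function defined in Appendix B. It has $Q(0)=1$, $Q(1)=0$ and*
$$
E_*:=\int_0^1Q(r^2)\,dr>0.7408 .
$$
*For every $\theta>0$ there is $\varepsilon>0$ such that, with high probability over the SK couplings, for all $\lambda\in[0,2]$, every state that is $\varepsilon$-stable at $\lambda$ satisfies*
$$
q(x)\ge Q(\lambda^2/4)-\theta .
$$

Two effects contribute. First, a principal submatrix on a fraction $p$ of the spins has spectral edge $2\sqrt p$, so stability forces $p\le\lambda^2/4$. The hard spins alone then give $q\ge1-\lambda^2/4$, which would yield $2/3$ in place of $E_*$. Second, the soft spins cannot all lie near zero, because such metastable states are exponentially unlikely to exist. Appendix A reduces this second statement to a one-dimensional entropy inequality, which Appendix B evaluates.

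## IV. Work done along the annealing path

Raising the gain by $da$ lowers the energy per spin by $q\,da/2$, and relaxation can only lower it further. At the end of the ramp, decoding costs little. Indeed, $\|J\|\le3$ with high probability, and $|\operatorname{sgn}x-x|^2\le N(1-q(x))$, so
$$
E_{\rm dec}(x)\le U_0(x)/N+3\sqrt{1-q(x)}. \tag{3}
$$

**Theorem 3 (all adiabatic paths).** *There are $\varepsilon>0$ and $n_1$ such that the following holds with high probability over the SK couplings. Let $n\ge n_1$, $\lambda_k=2(1-k/n)$ and $x^0=0$. Let $x^1,\dots,x^n$ be any states such that $x^k$ is $\varepsilon$-stable at $\lambda_k$ and $U_{\lambda_k}(x^k)\le U_{\lambda_k}(x^{k-1})$. Then $E_{\rm dec}(x^n)\le-0.7405$.*

*Proof.* We have $U_{\lambda_k}(x^k)\le U_{\lambda_{k-1}}(x^{k-1})-Nq(x^{k-1})/n$. Summing and applying Theorem 2 gives $U_0(x^n)/N\le-E_*+\theta+1/n$. Also $q(x^n)\ge1-\theta$. Now use (3) with $\theta$ small. ∎

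In size-independent time the machine need not reach a local minimum. We show instead that it is close to an $\varepsilon$-stable state most of the time.

Consider the continuous-time form of (1), with $a(t)=\alpha(t/S)$:
$$
dx=f\,dt+\sqrt{2T}\,dB,\qquad f=(J+a(t))x,\qquad x(0)=0, \tag{4}
$$
reflected at the faces of the cube. Fix $J$ with $\|J\|\le3$. Expectations in the rest of this section are over the noise. If $\pi_t$ is the density of $x(t)$, define the free energy and the dissipation rate by
$$
\mathcal F(t)=\mathbb E\big[U_{-a(t)}+T\ln(2^N\pi_t)\big],\qquad
\mathcal D(t)=\mathbb E\,|f-T\nabla\ln\pi_t|^2 .
$$
The entropy term is a relative entropy, so $\mathcal F\ge\mathbb EU_{-a(t)}\ge-3N/2$.

Reflection in the faces turns the Fokker–Planck equation into a uniformly parabolic equation with bounded coefficients on a torus. Hence, on compact intervals of positive times, $\pi_t$ is bounded above and away from zero, and has a square-integrable gradient [16]. The chain rule then gives, for almost every $t$,
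$$
\frac{d\mathcal F}{dt}=-\frac{N\dot a}2\,\mathbb Eq(x(t))-\mathcal D(t). \tag{5}
$$

The next lemma is proved in Appendix C.

**Lemma 4.** *Let $\|J\|\le3$ and $0<T,\varepsilon\le1$. For almost every $t>0$, outside an event of probability at most $C_\varepsilon\big(T+\mathcal D(t)/(NT)\big)$, the point $x(t)$ is within $\varepsilon\sqrt N/6$ of a state that is $\varepsilon$-stable at $-a(t)$.*

*Proof of Theorem 1.* We first bound $\mathcal F$ at the early time $t=T$. Itô's formula gives $\mathbb E|x(T)|^2\le8NT$. Since $|f|^2\le25N$, Girsanov's theorem bounds the relative entropy of $\pi_T$ with respect to the driftless process by $25N/4$. The driftless density at that time is at most $(C/T)^N$. Therefore
$$
\mathcal F(T)\le CNT\ln(2/T).
$$
For small $T$, Eq. (5) and $\dot a\ge0$ now give
$$
\int_T^{2S}\mathcal D\,dt\le2N. \tag{6}
$$

Fix $\theta$, take $\varepsilon\le\theta$ from Theorem 2, and let $J$ satisfy its conclusion. By Lemma 4,
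$$
\mathbb Eq(x(t))\ge Q\big(a(t)^2/4\big)-2\theta-C_\varepsilon\Big(T+\frac{\mathcal D(t)}{NT}\Big). \tag{7}
$$
Insert (7) into (5), and use (6) and $\dot a\le\operatorname{Lip}(\alpha)/S$. For every $t\in[S,2S]$ this gives
$$
\frac{\mathbb EU_0(x(t))}N\le\frac{\mathcal F(S)}N\le-E_*+2\theta+CT\ln\frac2T+C_\varepsilon T+\frac{C_{\varepsilon,\alpha}}{ST}.
$$
Averaging (7) over $[S,2S]$, where $a=0$, gives
$$
\frac1S\int_S^{2S}\mathbb E\big[1-q(x(t))\big]dt\le2\theta+C_\varepsilon T+\frac{2C_\varepsilon}{ST}.
$$
Choose $T$ small and then $S$ large, so that the two right-hand sides are at most $-E_*+3\theta$ and $3\theta$.

Appendix D shows that the time averages of $U_0/N$ and $q$ concentrate, and that for large $n$ they differ by at most $\theta$ from the corresponding averages for (1). By (3) and Jensen's inequality, the average decoded energy is at most $-E_*+5\theta+3\sqrt{5\theta}$ with high probability. For small $\theta$ this is below $-0.7405$. ∎

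## V. Conclusion

With weak noise, a slow gain ramp brings simCIM within 3% of the SK ground-state energy in $O(N^2)$ operations. The shape of the ramp affects only how slow it must be. By Theorem 3, the guarantee also does not depend on which metastable state is selected after each instability.

The result falls short of the ground-state convergence suggested in [1]. Our estimate allows the least favorable metastable state at every gain, and we do not know whether the remaining gap of $0.023$ can be closed. Temperature annealing and the cubic coherent Ising machine are not covered.

## Appendix A: Counting stable states

Let $\sigma$ be the semicircle law on $[-2,2]$.

**Lemma 5.** *For a fixed Lipschitz function $\psi$ and $\eta>0$, with high probability every $F\subset\{1,\dots,N\}$ satisfies*
$$
\Big|\frac1N\operatorname{tr}\psi(J_{FF})-p\int\psi(\sqrt p\,t)\,\sigma(dt)\Big|\le\eta,\qquad p=|F|/N.
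$$

*Proof.* The means converge uniformly in $F$: Wigner's theorem applies when $p$ is bounded below, and both terms are $O(p)$ otherwise. By the Hoffman–Wielandt inequality, $\operatorname{tr}\psi(J_{FF})$ is an $O(1)$-Lipschitz function of the standardized entries. A deviation of $\eta N/2$ thus has probability at most $2e^{-cN^2}$. Sum over the $2^N$ sets. ∎

Taking $\psi(t)=(t-\lambda)_+$ shows that $\varepsilon$-stable states have
$$
|F|/N\le\lambda^2/4+o_\varepsilon(1). \tag{A1}
$$

The following inequality is proved in Appendix B. Write $\operatorname{KL}(t)$ for the relative entropy of the law of $t$ with respect to $\mathcal N(0,1)$.

**Lemma 6.** *Let $0<p<1$, $0<q\le1$ and $z=\sqrt{p/q}$. Suppose a real random variable $t$ satisfies*
$$
\mathbb P(|t|<z)=p,\qquad\mathbb E\min(t^2,z^2)=p,\qquad\operatorname{KL}(t)\le\frac{\big(\mathbb E(|t|-z)_+\big)^2}{4q}.
$$
*Then $q\ge Q(p)$.*

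*Proof of Theorem 2.* A state that is $\varepsilon$-stable at $\lambda$ is $2\varepsilon$-stable at every $\lambda'$ within $\varepsilon$ of $\lambda$. By compactness and the continuity of $Q$, it suffices to treat one $\lambda$. The case $\lambda=0$ is (A1), and $\lambda=2$ is trivial. So let $r=\lambda/2\in(0,1)$.

Adding independent $\mathcal N(0,2/N)$ diagonal entries changes $J$ by $o(1)$ in operator norm. We may therefore take $J$ from the Gaussian orthogonal ensemble.

**Step 1: one variable per spin.** For $y\in\mathbb R^N$ put
$$
x=\varphi(y/r),\qquad\nu=y-rx,\qquad\ell=\lambda x+\nu,\qquad G(y)=Jx-\ell .
$$
An $\varepsilon$-stable state corresponds to a point $y^0=rx+\nu$ with $|G(y^0)|\le\varepsilon\sqrt N$. Its soft set is $\{i:|y_i^0|<r\}$. If $\|J\|\le3$ and $\varepsilon\le1$, then $|y^0|\le5\sqrt N$.

For a law $\rho$ of a single coordinate $y$, define
$$
p=\rho((-r,r)),\qquad q=\mathbb E_\rho x^2,\qquad g=\mathbb E_\rho|\nu|,\qquad e=\mathbb E_\rho[x\ell]=\lambda q+g .
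$$
The laws with second moment at most $25$ and $q\le Q(r^2)-\theta$ form a compact set in the Wasserstein distance $W_1$. Fix such a $\rho$. It suffices to find $\delta,\varepsilon>0$ such that, with high probability, no $\varepsilon$-stable $y^0$ has empirical law within $\delta$ of $\rho$.

If $p>r^2$, this follows from (A1), because the mass of an open set is lower semicontinuous. So assume $p\le r^2$. Then $q\ge1-p>0$, and $p>0$ because $q<1$.

Let $\mathcal A$ be the set of $y$ with empirical law at distance at most $2\delta$ from $\rho$. For $s>0$, define
$$
Z=\int_{\mathcal A}(2\pi s^2)^{-N/2}e^{-|G(y)|^2/2s^2}\,dy .
$$

**Step 2: the mean of $Z$.** For fixed $y$, let $\hat q=|x|^2/N$, $\hat e=x\cdot\ell/N$ and $v=\hat q+s^2$. The vector $Jx$ is centered Gaussian with covariance $\hat qI+xx^{\mathsf T}/N$. So the mean of the integrand is at most
$$
(2\pi v)^{-N/2}\exp\Big(-\frac{|\ell|^2}{2v}+\frac{N\hat e^2}{2v(v+\hat q)}\Big).
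$$
As $\delta,s\to0$, the triple $(v,\hat q,\hat e)$ tends to $(q,q,e)$ uniformly on $\mathcal A$. Bound $e^{-|\ell|^2/2v}$ by $e^{-|\ell|^2/2q'}$ for a fixed $q'>q$. Apply Sanov's upper bound and lower semicontinuity of relative entropy, and then let $q'\downarrow q$. The result is
$$
\limsup_{\delta,s\to0}\,\limsup_{N\to\infty}\frac1N\ln\mathbb EZ\le\Sigma_0:=\operatorname{Ent}(\rho)-\frac{\mathbb E_\rho\ell^2}{2q}+\frac{e^2}{4q^2}-\frac12\ln(2\pi q), \tag{A2}
$$
where $\operatorname{Ent}$ is differential entropy, possibly $-\infty$.

**Step 3: a stable state makes $Z$ large.** Suppose such a $y^0$ exists. Let $\xi$ be a standard Gaussian vector, $M$ an invertible matrix, and $y'=y^0+sM\xi$. A change of variables gives
$$
Z=|\det M|\;\mathbb E_\xi\Big[\exp\Big(\frac{|\xi|^2}2-\frac{|G(y')|^2}{2s^2}\Big);\ y'\in\mathcal A\Big]. \tag{A3}
$$
First take $M=I$ and $\varepsilon\le s\le\delta/2$. Since $G$ is Lipschitz, $Z\ge e^{-CN}$ with $C$ depending only on $r$. Together with (A2) and Markov's inequality, this settles the case $\operatorname{Ent}(\rho)=-\infty$. From now on $\rho$ has a density.

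Let $F$ be the soft set of $y^0$, and let $K=|\lambda-J_{FF}|+\gamma$, where $|\cdot|$ is the matrix absolute value and $\gamma>0$. Define
$$
(M\xi)_F=rK^{-1}\xi_F,\qquad(M\xi)_{F^c}=\xi_{F^c}+J_{F^cF}K^{-1}\xi_F .
$$
Then $\det M=r^{|F|}/\det K$ and $\|M\|\le C_\gamma$. Write $x(y')=x(y^0)+sK^{-1}\xi_F+d$. Substitution gives
$$
G(y')=G(y^0)+s\big((J_{FF}-\lambda)K^{-1}\xi_F,\,-\xi_{F^c}\big)+(J-r)d .
$$
The middle term has norm at most $s|\xi|$.

The remainder satisfies $|d_i|\le s|(M\xi)_i|/r$, and $d_i=0$ unless $s|(M\xi)_i|\ge\big||y_i^0|-r\big|$. Each $(M\xi)_i$ is Gaussian with variance at most $C_\gamma^2$, and $\rho$ has no atoms at $\pm r$. Hence $\mathbb E_\xi|d|^2/(s^2N)\to0$ as $\delta,s\to0$, uniformly in $y^0$.

Fix $\eta\in(0,1)$, and choose $\gamma,\delta,s,\varepsilon$ small, in that order. With $\xi$-probability at least $1/2$ we then have $|\xi|\le2\sqrt N$, $y'\in\mathcal A$ and $|G(y')|\le s(|\xi|+\eta\sqrt N)$. Lemma 5 with $\psi(t)=\ln(|\lambda-t|+\gamma)$ gives
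$$
\frac1N\ln\det M\ge p\ln r-L(\lambda)-\eta,\qquad L(\lambda)=p\int\ln(\lambda-\sqrt p\,t)\,\sigma(dt).
$$
Thus (A3) gives $Z\ge\frac12\exp\{N(p\ln r-L(\lambda)-4\eta)\}$. By Markov's inequality, it remains to show that
$$
\Sigma:=\Sigma_0-p\ln r+L(\lambda)<0 .
$$

**Step 4: reduction to marginal stability.** Since $\mathbb E_\rho\ell^2=\lambda^2q+2\lambda g+\mathbb E_\rho\nu^2$,
$$
\Sigma=\operatorname{Ent}(\rho)-p\ln r-\frac{\mathbb E_\rho\nu^2}{2q}-\frac12\ln(2\pi q)+\frac{g^2}{4q^2}+\Big[L(\lambda)-\frac{\lambda^2}4-\frac{\lambda g}{2q}\Big].
$$
For fixed $p,q,g$, the bracket decreases in $\lambda\ge2\sqrt p$, because $L'(\lambda)=\frac12(\lambda-\sqrt{\lambda^2-4p})\le\lambda/2$. Bound it by its value at $2\sqrt p$, where $L=\frac p2\ln p+\frac p2$.

Set $t=(\sqrt p\,x+\nu)/\sqrt q$. Then
$$
\operatorname{Ent}(t)=\operatorname{Ent}(\rho)+p\ln\frac{\sqrt p}r-\frac12\ln q,\qquad
\mathbb Et^2=p+\frac{2\sqrt p\,g+\mathbb E_\rho\nu^2}q .
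$$
The bound becomes
$$
\Sigma\le-\operatorname{KL}(t)+\frac{g^2}{4q^2}.
$$
With $z=\sqrt{p/q}$, we have $\mathbb P(|t|<z)=p$, $\mathbb E\min(t^2,z^2)=z^2q=p$ and $\mathbb E(|t|-z)_+=g/\sqrt q$. If $\Sigma\ge0$, Lemma 6 gives $q\ge Q(p)\ge Q(r^2)$, contrary to the choice of $\rho$. ∎

## Appendix B: The minimum-power curve

**Gaussian functions.** Let $\xi$ be a standard Gaussian variable with density $\mathfrak n$. Let $\mu(z)$, $V(z)$ and $\Lambda_z$ be the mean, variance and cumulant generating function of $\xi-z$ given $\xi>z$. Put
$$
H=2\,\mathbb P(\xi>z),\qquad A=\frac{2z\,\mathfrak n(z)}{1-H},\qquad u=\frac{1-A}{z^2},\qquad W=\frac{\Lambda_z(0.4)-0.4\mu}{0.08}.
$$
Explicitly, $\mu=2\mathfrak n/H-z$ and $\Lambda_z(\beta)=\beta^2/2-\beta z+\ln[H(z-\beta)/H(z)]$. We use four facts.

- We have $\mu'=-V$, and $V$ is decreasing with $0<V<1$ [17]. Also $\Lambda_z'(\beta)=\mu(z-\beta)$ and $\Lambda_z''(\beta)=V(z-\beta)$.
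- Consequently $\Lambda_z(\beta)\le\mu\beta+W\beta^2/2$ for $0\le\beta\le0.4$. The function $W$ is decreasing, and $W\le V(0)<0.364$ for $z\ge0.4$.
- The product $z\mu$ is the mean of the density proportional to $e^{-w-w^2/2z^2}$ on $w>0$. So it is increasing and less than $1$.
- The number $u$ is the second moment of the density proportional to $e^{-z^2x^2/2}$ on $[0,1]$. So $u$ is decreasing and at most $1/3$. Moreover $A'=-z(1-u)A<0$.

**Definition of $Q$.** For the pairs $(z_k,\tau_k)$ in the table, set
$$
\omega_k=\frac{A(z_k)}{z_k^2(1-\tau_k)},\qquad p_k=\frac1{1+\omega_k},\qquad q_k=\frac{p_k}{z_k^2}.
$$
The graph of $Q$ is the polygon joining $(0,1)$, the points $(p_k,q_k)$, and $(1,0)$. The first row has index $k=0$. The column $R_k$, explained in Step 2, is rounded down. The other computed entries are rounded to four decimals.

| $z_k$ | $H$ | $\mu$ | $A$ | $W$ | $\tau_k$ | $R_k$ | $p_k$ | $q_k$ |
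|---|---|---|---|---|---|---|---|---|
| 0.40 | .6892 | .6688 | .9478 | .3098 | $1-A$ | | .1379 | .8621 |
| 0.45 | .6527 | .6547 | .9343 | .3006 | .040 | 1.009 | .1722 | .8505 |
| 0.50 | .6171 | .6411 | .9194 | .2916 | .040 | 1.003 | .2070 | .8280 |
| 0.55 | .5823 | .6279 | .9032 | .2829 | .040 | 1.006 | .2433 | .8043 |
| 0.60 | .5485 | .6150 | .8857 | .2744 | .039 | 1.002 | .2809 | .7803 |
| 0.65 | .5157 | .6026 | .8669 | .2662 | .038 | 1.003 | .3192 | .7555 |
| 0.70 | .4839 | .5905 | .8471 | .2583 | .037 | 1.009 | .3578 | .7301 |
| 0.80 | .4237 | .5674 | .8043 | .2432 | .037 | 1.002 | .4338 | .6779 |
| 0.90 | .3681 | .5456 | .7580 | .2290 | .032 | 1.007 | .5085 | .6277 |
| 1.00 | .3173 | .5251 | .7089 | .2158 | .024 | 1.002 | .5793 | .5793 |
| 1.10 | .2713 | .5058 | .6577 | .2034 | .016 | 1.006 | .6442 | .5324 |
| 1.20 | .2301 | .4876 | .6054 | .1918 | .007 | 1.005 | .7026 | .4879 |
| 1.30 | | | .5525 | | 0 | 1.014 | .7536 | .4459 |
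| 1.50 | | | .4485 | | 0 | 1.014 | .8338 | .3706 |
| 1.70 | | | .3511 | | 0 | 1.014 | .8917 | .3085 |
| 2.00 | | | .2263 | | 0 | 1.014 | .9465 | .2366 |
| 2.50 | | | .0887 | | 0 | 1.014 | .9860 | .1578 |
| 3.00 | | | .0267 | | 0 | 1.014 | .9970 | .1108 |

A segment from $(r^2,q)$ to $(r'^2,q')$ contributes
$$
(r'-r)\Big[q+(q'-q)\frac{r'+2r}{3(r'+r)}\Big]
$$
to $E_*$. The contributions sum to $0.7410$, with rounding error below $2\times10^{-4}$. Hence $E_*>0.7408$.

*Proof of Lemma 6.* Put $h=1-p$. The hypotheses give
$$
\mathbb E\big[t^2/z^2\ \big|\ |t|<z\big]=(q-h)/p,
$$
so $q\ge h$. This proves the lemma for $p\le p_0$, where $Q(p)=1-p$. If $p>p_0$ and $z<0.4$, then $q=p/z^2>q_0\ge Q(p)$. So assume $z\ge0.4$, and define
$$
\kappa=\frac h{2q}\le\frac12,\qquad\tau=1-\frac A{2\kappa}.
$$

**Step 1: splitting the entropy.** Suppose $\tau\ge0$. Passing to $|t|$ and using the chain rule gives
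$$
\operatorname{KL}(t)\ge D(h\|H)+p\operatorname{KL}_{\rm soft}+h\operatorname{KL}_{\rm hard}.
$$
Here $D$ is the binary relative entropy. The other two terms compare the laws of $|t|$ and $|\xi|$ conditioned to lie below and above $z$.

*Hard spins.* Let $m$ be the conditional mean of $|t|-z$ on $|t|\ge z$. The assumed upper bound on $\operatorname{KL}(t)$ equals $h\kappa m^2/2$. With $\beta=\kappa m$, the variational formula for relative entropy gives
$$
\kappa m^2/2-\operatorname{KL}_{\rm hard}\le\Lambda_z(\beta)-\beta^2/2\kappa .
$$
The right side is concave in $\beta$, and its slope at $0.4$ is at most $\mu(0)-0.8<0$. So its maximum lies in $[0,0.4]$, where the quadratic bound on $\Lambda_z$ applies. Therefore
$$
D(h\|H)+p\operatorname{KL}_{\rm soft}\le\frac{h^2\mu^2}{4q}\cdot\frac1\Gamma,\qquad\Gamma=1-\kappa W=1-\frac{AW}{2(1-\tau)}. \tag{B1}
$$

*Soft spins.* A variable $x$ with nonincreasing density on $[0,1]$ is a uniform variable times an independent variable in $[0,1]$. If the latter has second moment $c$, then $\operatorname{Var}(x^2)\le c/5-c^2/9\le0.09$. This covers every tilt by $e^{-\beta x^2}$, $\beta\ge0$, of the density proportional to $e^{-z^2x^2/2}$. Lowering the second moment by $d\ge0$ therefore costs relative entropy at least $d^2/0.18$. Here $d=u-(q-h)/p=\tau h/p$, so
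$$
p\operatorname{KL}_{\rm soft}\ge\frac{h^2\mu^2}{4q}\,Y,\qquad Y=\frac{\tau^2}{0.045\,(z\mu)^2}. \tag{B2}
$$

*The hard fraction.* Put $\zeta=(\mu/z+\tau)/(3(1-\tau))$. The definitions give $h(1-H)/(pH)=1+3\zeta$, and hence
$$
h-H=3\zeta pH=h(1-H)\frac{\mu+\tau z}{z+\mu}.
$$
Let $\bar h=(2H+h)/3$. Jensen's inequality gives
$$
D(h\|H)=\int_H^h\frac{h-w}{w(1-w)}\,dw\ge\frac{(h-H)^2}{2\bar h(1-\bar h)} .
$$
Since $\bar h=H(1+\zeta p)$ and $1-\bar h=p(1+2\zeta H)\le1-H$, we have $\bar h(1-\bar h)\le Hp\,[1+(1+H)\zeta]$. Thus
$$
D(h\|H)\ge\frac{h^2\mu^2}{4q}\,X,\qquad X=\frac{2H}{A^2}\cdot\frac{(1+\tau z/\mu)^2}{1+(1+H)\zeta}. \tag{B3}
$$

Equations (B1)–(B3) show that if $\tau\ge0$, then
$$
R(z,\tau):=(X+Y)\,\Gamma\le1. \tag{B4}
$$

**Step 2: $R(z,\tau_k)>1$ on $[z_{k-1},z_k]$.** At fixed $\tau$, both $\Gamma$ and the second factor of $X$ increase with $z$. We evaluate them at $z_{k-1}$. The term $Y$ is nonincreasing, and we evaluate it at $z_k$.

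The logarithmic derivative of $H/A^2$ is $z(1-2u)-\mu$. It is increasing, lies in $(-0.0282,0)$ at $z=1.1$, and is positive at $z=1.2$. So on intervals up to $1.1$ we evaluate $H/A^2$ at $z_k$. On $[1.1,1.2]$ the same derivative bound gives $H/A^2\ge0.6254$.

On all of $[1.2,\infty)$ we have $R(z,0)\ge R(1.2,0)>1.014$. These twelve evaluations give the lower bounds $R_k$ in the table, all larger than $1$. For example, on $[0.9,1.0]$ they give $X>1.0543$, $Y>0.0464$ and $\Gamma>0.9110$.

**Step 3: larger $\tau$.** We show that $R$ stays above $1$ as $\tau$ increases from $\tau_k$ at fixed $z$, as long as $\kappa\le1/2$. In this range $\Gamma\ge0.818$.

If $\tau\ge1/4$, then $Y>1.38$ and $R>1$. If $\tau\le1/4$, then $\partial_\tau\zeta=(\zeta+\frac13)/(1-\tau)$ and direct differentiation give
$$
\partial_\tau\ln X\ge\frac2{\mu/z+\tau}-\frac43,\qquad\partial_\tau\ln\Gamma\ge-0.3,\qquad\partial_\tau Y\ge8Y .
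$$
For $z\ge0.7$ we have $\mu/z<0.85$, so $R$ increases with $\tau$.

For $z<0.7$ we have $\tau\ge0.037$ and $z\mu<0.42$, so $\partial_\tau Y>9$. At any point with $R=1$, we have $X+Y<1.23$, and therefore $\partial_\tau R/\Gamma>9-1.64\times1.23>0$. So $R$ cannot descend to $1$.

With (B4), we conclude that $\tau<\tau_k$ when $z\in[z_{k-1},z_k]$, and that $\tau<0$ when $z\ge3$.

**Step 4: the polygon.** Use the coordinates $s=q/p=z^{-2}$ and $\omega=h/p=sA/(1-\tau)$. The function $sA$ is convex in $s$. Indeed, its derivative in $s$ is $A(1+z^2+A)/2$, and
$$
\frac d{dz}\big[A(1+z^2+A)\big]=zA\big[2-(1-u)\big(3+z^2(1-2u)\big)\big]\le0 .
$$
The $\tau_k$ are nonincreasing. So Step 3 and convexity give $\omega\le\Omega(s)$, where $\Omega$ is the increasing polygon through $(0,0)$ and the points $(z_k^{-2},\omega_k)$.

The projective map $(p,q)\mapsto(s,\omega)$ sends segments to segments, and it sends the graph of $Q$ over $[p_0,1]$ to the graph of $\Omega$. At fixed $p$, the inequality $\omega\le\Omega(s)$ is therefore $q\ge Q(p)$. ∎

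## Appendix C: Dissipation and stability

We prove Lemma 4. Fix $t$, drop it from the notation, and put $b=\varepsilon/12$.

**Force balance.** Let $w=\varphi(x+f)-x$. Then $w\cdot f\ge|w|^2$ and $|\partial_iw_i|\le2$. On the boundary of the cube, the outward component of $w$ is nonpositive. Integration by parts therefore gives $\int w\cdot\nabla\pi\le2N$, so
$$
\mathbb E|w|^2\le\mathbb E\,w\cdot(f-T\nabla\ln\pi)+2TN\le\sqrt{\mathcal D\,\mathbb E|w|^2}+2TN .
$$
Hence
$$
\mathbb E|w|^2\le\mathcal D+4TN. \tag{C1}
$$

**Curvature.** Choose a smooth $\vartheta:[-1,1]\to[0,\pi/2]$ that vanishes on $[-1+b,1-b]$, equals $\pi/2$ at $\pm1$, and satisfies $|\vartheta'|\le2/b$. For $I\subset\{1,\dots,N\}$, set
$$
\chi_I(x)=\prod_{i\in I}\cos\vartheta(x_i)\prod_{i\notin I}\sin\vartheta(x_i),\qquad\Psi_I=\chi_I\sqrt\pi .
$$
Then $\sum_I\chi_I^2=1$ and $\sum_I|\nabla\chi_I|^2=\sum_i\vartheta'(x_i)^2$. Expand the square below. The cross terms cancel because $\sum_I\chi_I\nabla\chi_I=0$, leaving
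$$
\sum_I\int|f\Psi_I-2T\nabla\Psi_I|^2\le\mathcal D+16T^2N/b^2 .
$$

Let $\Pi_I$ project onto the positive eigenspace of $J_{II}+a$, viewed as a subspace of $\mathbb R^N$. Since $|v-v'|^2\ge-4\,\Pi_Iv\cdot v'$ for all vectors $v,v'$,
$$
\int|f\Psi_I-2T\nabla\Psi_I|^2\ge-4T\int\Pi_If\cdot\nabla(\Psi_I^2)=4T\operatorname{tr}(J_{II}+a)_+\int\Psi_I^2 .
$$
There is no boundary term: $\Pi_If$ has components only in $I$, and $\Psi_I$ vanishes on the corresponding faces.

Given $x$, draw $I$ with probability $\chi_I(x)^2$. We have shown that
$$
\mathbb E\operatorname{tr}(J_{II}+a)_+\le\frac{\mathcal D}{4T}+\frac{4TN}{b^2}. \tag{C2}
$$
Every $i\notin I$ has $|x_i|>1-b$.

**A nearby stable state.** By (C1), (C2) and Markov's inequality, outside an event of the stated probability,
$$
|w|\le b\sqrt N,\qquad\operatorname{tr}(J_{II}+a)_+\le\varepsilon N .
$$
Let $\nu=f-w$. Starting from $x+w$, replace each soft coordinate $i\notin I$ by $\operatorname{sgn}x_i$, and call the result $\tilde x$.

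The vector $\nu$ is nonzero only where $x+f$ was clipped, and there it points outward. Moreover,
$$
|\tilde x-x|\le2b\sqrt N,\qquad|(J+a)\tilde x-\nu|\le|w|+5|\tilde x-x|\le\varepsilon\sqrt N .
$$
The soft set of $\tilde x$ lies in $I$, so eigenvalue interlacing gives the second condition in (2). ∎

## Appendix D: Concentration and time steps

The Skorokhod reflection map on an interval is Lipschitz in the uniform norm on right-continuous paths with left limits [18]. Apply it to each coordinate and use Gronwall's inequality with $\|J+a\|\le5$. If $x,x'$ solve (4) with driving paths $w,w'$ in place of $\sqrt{2T}B$, then
$$
\sup_{t\le2S}|x(t)-x'(t)|^2\le C_S\sum_i\sup_{t\le2S}|w_i(t)-w_i'(t)|^2, \tag{D1}
$$
with $C_S$ independent of $N$.

The functions $U_0/N$ and $q$ are $3/\sqrt N$-Lipschitz on the cube. By (D1), their time averages are $O(N^{-1/2})$-Lipschitz in the Cameron–Martin norm. The Gaussian Poincaré inequality bounds their conditional variances given $J$ by $O(1/N)$.

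Now construct the $\xi^k$ from the increments of $B$. The piecewise constant interpolation of (1) solves (4) with a modified driving path. The modification has three parts: the Brownian increment within the current step, the drift within that step, and the accumulated error from freezing the gain.

The last two parts contribute at most $C_{S,\alpha}\Delta N$ to the sum in (D1). The first contributes a sum of $N$ independent, identically distributed terms whose mean tends to zero with $\Delta$. By the law of large numbers, for large $n$ the two trajectories stay within $\theta\sqrt N/3$ of each other with high probability. Their averages of $U_0/N$ and $q$ then differ by at most $\theta$. ∎
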